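# Inverse Continuous-Time Linear Quadratic Regulator: Limits of Stable Reconstruction of the Control Cost Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the control cost matrix $R$ of a finite-horizon linear quadratic regulator can be reconstructed when the optimal feedback matrix is known up to an error $\varepsilon$. The system $(A,B)$ is known and controllable, with $n$ states and $m$ inputs, and exact data are assumed to determine $R$. If the terminal cost matrix $F$ is given, the error is $O(\varepsilon^{2^{-\ell}})$, where $\ell=m-\operatorname{rank}(FB)$. For every $1\le\ell\le m$ we construct a regulator attaining this order. If only the scale of $R$ is given, $m\ge2$ and $n\ge5m$, the worst-case Hölder exponent lies between $(8m^3n)^{-(2m-2)}$ and $\lfloor (n-m)/(2m)\rfloor^{-(m-1)}$. It is therefore $n^{-\Theta(m)}$ for $n\ge5m^2$. Without controllability, $F$ and exact data can determine $R$ while arbitrarily small errors leave it unbounded.

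**Keywords** Inverse optimal control, Linear quadratic regulator, Hölder stability, Lower bound.

## 1 Introduction

Inverse optimal control (IOC) asks which objective function makes an observed controller optimal. For the linear quadratic regulator, the question goes back to Kalman [1] and to Jameson and Kreindler [2]. The unknowns are the state cost matrix $Q$, the control cost matrix $R$ and, over a finite horizon, the terminal cost matrix $F$.

Most results for continuous time and finite horizons concern exact data. Jean and Maslovskaya [3] relate non-uniqueness in the fixed-endpoint problem to a product structure. Li, Yao and Hu [4] take $R$ as known and describe all consistent $(Q,F)$ by a linear matrix inequality (LMI). Cao, Li, Zou and Hu [5] reconstruct $R$ from the optimal feedback matrix $K(t)$. They settle uniqueness when $Q$ and $F$ are given. When only $F$ is given, they obtain a formula for $R$ under the condition $\operatorname{rank}(FB)=m$ [5, Proposition 3.9], and they leave noisy data open. Yu and Ni [6] prove perturbation bounds, even for unknown dynamics, when $F$ is a known multiple of $Q$ and a linear residual operator is injective.

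The rank condition of [5] uses neither the values of $K$ before the final time nor the constraint $Q\succeq0$, and it is not necessary for uniqueness. When uniqueness depends on semidefiniteness, the standard tool is Sturm's error bound [7], in which each step of facial reduction [8] halves the Hölder exponent. In general, the number of steps is bounded by the size of the LMI or by its number of free parameters. These bounds do not say what loss actually occurs in IOC.

This paper makes three contributions. Each assumes that exact data determine $R$.

1. For controllable systems with $F$ given, the worst-case exponent is exactly $2^{-\ell}$, where $\ell=m-\operatorname{rank}(FB)$. Each unit by which the rank condition fails can thus cost one square root, and no more, however large $n$ is. Controllability cannot be dropped.
2. With only the scale of $R$ given, we construct controllable systems with $n=(2k+1)m$, for all $m,k\ge2$, whose exponent is at most $k^{-(m-1)}$. No exponent depending on $m$ alone exists in this case.
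3. In the same setting, every controllable system with $m\ge2$ has exponent at least $(8m^3n)^{-(2m-2)}$. For fixed $m$ this is polynomial in $1/n$, whereas the general LMI bound is exponentially small in $n$.

Section 2 formulates the problem. Section 3 treats the case where $F$ is given, Section 4 treats the case where it is not, and Section 5 concludes.

*Notations*: $\mathbb S^n$ is the space of real symmetric matrices, $e_j$ is a standard basis vector, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. "Bounded" means ranging over a fixed bounded set. The letter $c$ denotes positive constants that may depend on such sets, the system, the horizon and the true cost, but not on the small parameters. We often use two elementary facts:

- **(E1)** A linear map $\Lambda$ on a finite-dimensional space satisfies $\operatorname{dist}(x,\ker\Lambda)\le c\|\Lambda x\|$.
- **(E2)** If $M\succeq0$, then $|Mv|^2\le\|M\|\,v^TMv$.

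## 2 Problem Formulation

The forward problem is
$$\min_u\ x(t_f)^TFx(t_f)+\int_{t_0}^{t_f}(x^TQx+u^TRu)\,dt,\qquad \dot x=Ax+Bu,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Its solution is $u=K(t)x$, where $K=-R^{-1}B^TP$ and
$$-\dot P=A^TP+PA-PBR^{-1}B^TP+Q,\qquad P(t_f)=F.\tag{DRE}$$

A *triple* $\theta=(Q,R,F)$ consists of symmetric matrices. It is a *cost* if $Q,F\succeq0$ and $R\succ0$. A triple with $R\succ0$ *generates* a feedback matrix $K_\theta$ if (DRE) is solvable on $[t_0,t_f]$, as it is for every cost. Near any such triple, $\theta\mapsto K_\theta$ is defined and Lipschitz in the supremum norm. From now on, $\theta$ is the true cost and $K=K_\theta$.

**Problem 2.1** From $(A,B)$ and an approximation of $K$, recover $R$ when the prior knowledge consists of

- **(1a)** $Q$ and $F$;
- **(1b)** $F$;
- **(1c)** $\operatorname{tr}R$, which merely fixes the scale.

The first two cases are those of [5]. In each case the prior confines the cost to $\theta+\mathcal P$ for a linear space $\mathcal P$. Define
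$$\mu(\varepsilon)=\sup\{\|R'-R\|:\ \theta'=(Q',R',F')\in\theta+\mathcal P\text{ is a cost},\ \|K_{\theta'}-K\|_\infty\le\varepsilon\}.$$
The problem is *well-posed* if $\mu(0)=0$.

The function $\mu$ governs every reconstruction method. Data of accuracy $\varepsilon$ need not distinguish $\theta$ from a cost $\theta'$ in this supremum, so any method errs by at least $\|R'-R\|/2$ on one of them. Conversely, returning any cost consistent with the data and the prior gives an error of at most $\mu(2\varepsilon)$.

We first describe the exact solutions. Put $K_f=K(t_f)$, $A_f=A+BK_f$ and
$$E(\theta')=Q'+A^TF'+F'A-K_f^TR'K_f,\qquad H_j=R^{-1}B^T(A_f^T)^jE(\theta).$$
Let $\mathcal N$ be the linear space of triples $\theta'$ satisfying
$$B^TF'=-R'K_f,\qquad B^T(A_f^T)^jE(\theta')=R'H_j\quad(j\ge0).\tag{1}$$

**Lemma 2.2** *A triple $\theta'$ with $R'\succ0$ generates $K$ if and only if $\theta'\in\mathcal N$.*

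*Proof* The first equation of (1) is necessary, so assume it. For $\Pi=P'-F'$, (DRE) becomes
$$-\dot\Pi=A_f^T\Pi+\Pi(A_f-BR'^{-1}B^T\Pi)+E(\theta'),\qquad\Pi(t_f)=0.$$
Hence $\theta'$ generates $K$ exactly when the solution of the linear equation
$$-\dot\Pi=A_f^T\Pi+\Pi(A+BK)+E(\theta'),\qquad \Pi(t_f)=0,$$
satisfies $R'^{-1}B^T\Pi=K_f-K$. Let $\dot\Phi=(A+BK)\Phi$ and $\Phi(t_f)=I$. Then
$$\Pi(t)\Phi(t)=\int_t^{t_f}e^{A_f^T(s-t)}E(\theta')\Phi(s)\,ds.$$
The condition holds for $\theta$. It therefore holds for $\theta'$ exactly when $\int_t^{t_f}D(s-t)\Phi(s)\,ds\equiv0$, where
$$D(\tau)=R'^{-1}B^Te^{A_f^T\tau}E(\theta')-R^{-1}B^Te^{A_f^T\tau}E(\theta).$$
A first nonzero Taylor term $D_j\tau^j$ of $D$ would give this integral the leading term $D_j(t_f-t)^{j+1}/(j+1)$. So the condition is $D\equiv0$, which is (1). ∎

The next lemma handles approximate solutions. It uses a linear residual of the kind found in [4, 6].

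**Lemma 2.3** *Let $\theta'\in\theta+\mathcal P$ be a cost with $\|K_{\theta'}-K\|_\infty\le\varepsilon\le1$. Then some $\Delta=(\Delta Q,\Delta R,\Delta F)\in\mathcal P\cap\mathcal N$ satisfies*
$$Q+\Delta Q\succeq-c\varepsilon I,\qquad F+\Delta F\succeq-c\varepsilon I,\qquad\big|\,\|\Delta R\|-\min\{1,\|R'-R\|\}\big|\le c\varepsilon.$$

*Proof* For any triple set $\Lambda\theta'=B^TX+R'K$, where
$$-\dot X=A^TX+XA+Q'-K^TR'K,\qquad X(t_f)=F'.$$
When $R'\succ0$, we have $\Lambda\theta'=0$ exactly when $\theta'$ generates $K$. The linear spaces $\ker\Lambda$ and $\mathcal N$ thus agree near $\theta$, so they are equal.

For the given cost, the same expression vanishes with $K_{\theta'}$ in place of $K$. Hence $\|\Lambda\theta'\|_\infty\le c\varepsilon\sigma$, where $\sigma=\max\{1,\|R'-R\|\}$. By (E1), $(\theta'-\theta)/\sigma$ is within $c\varepsilon$ of some $\Delta\in\mathcal P\cap\mathcal N$. The claims follow because $\theta+(\theta'-\theta)/\sigma$ is a cost. ∎

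**Remark 2.4** In case (1a), well-posedness forces $\mathcal P\cap\mathcal N=0$, so $\mu(\varepsilon)=O(\varepsilon)$. If $Q,F\succ0$, well-posedness in any of the three cases forces $\Delta R=0$ on $\mathcal P\cap\mathcal N$, with the same conclusion. The losses below therefore require singular weights.

## 3 Reconstruction of $R$ with $F$ Given

In this section we determine the worst-case exponent of Problem (1b). The equation $B^TF=-RK_f$ leaves $\ell(\ell+1)/2$ parameters of $R$ free. We show that each facial reduction step fixes an entire column of $R$, so $\ell$ steps suffice.

**Theorem 3.1** *Let $(A,B)$ be controllable, let Problem (1b) be well-posed, and put $\ell=m-\operatorname{rank}(FB)$. Then $\mu(\varepsilon)\le c\,\varepsilon^{2^{-\ell}}$ for small $\varepsilon$.*

*Proof* For $\Delta=(\Delta Q,\Delta R,0)\in\mathcal N$, equations (1) read
$$\Delta R\,K_f=0,\qquad B^T(A_f^T)^j\Delta Q=\Delta R\,H_j.$$
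For $v\in\mathbb R^n$ put $\mathcal U_v=\operatorname{span}\{H_jv:j\ge0\}$. Controllability gives
$$\Delta Q\,v=0\iff\Delta R\,\mathcal U_v=0.\tag{2}$$
In particular, $\Delta R$ determines $\Delta Q$ linearly.

For a subspace $\mathcal U\subseteq\mathbb R^m$, let $\mathcal N_{\mathcal U}$ consist of those $\Delta$ with $\Delta R\,\mathcal U=0$. We prove the following by induction on $j$:

> If $\operatorname{codim}\mathcal U\le j$, then every bounded $\Delta\in\mathcal N_{\mathcal U}$ with $Q+\Delta Q\succeq-\eta I$ satisfies $\|\Delta\|\le c\eta^{2^{-j}}$.

We may assume $\eta\le1$. The claim is trivial if $\mathcal N_{\mathcal U}=0$, which includes the case $j=0$. Otherwise, let $\mathcal H$ be the sum of the ranges of $Q$ and of all $\Delta Q$ with $\Delta\in\mathcal N_{\mathcal U}$.

No such $Q+\Delta Q$ is positive definite on $\mathcal H$. If one were, we could take $\Delta\ne0$ by openness. Then $\theta+t\Delta$ would be a cost for small $t>0$, contradicting well-posedness.

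By separation, there is a nonzero $W\succeq0$ with range in $\mathcal H$ such that $\langle W,Q+\Delta Q\rangle\le0$ on $\mathcal N_{\mathcal U}$. Hence $QW=0$ and $\langle W,\Delta Q\rangle=0$. Fix an eigenvector $v$ of $W$ with positive eigenvalue. If $M=Q+\Delta Q+\eta I\succeq0$, then
$$v^TMv\le c\langle W,M\rangle\le c\eta.$$
By (E2), $|\Delta Q\,v|\le c\sqrt\eta$.

The map $\Delta\mapsto\Delta Q\,v$ is nonzero on $\mathcal N_{\mathcal U}$, since otherwise $v\perp\mathcal H$. By (2), its kernel is $\mathcal N_{\mathcal U+\mathcal U_v}$. So $\mathcal U+\mathcal U_v$ has codimension at most $j-1$. By (E1), $\Delta$ is within $c\sqrt\eta$ of this kernel. The induction hypothesis, with $c\sqrt\eta$ in place of $\eta$, proves the claim.

Finally, take $\mathcal U=\operatorname{range}K_f$, which has codimension $\ell$, and apply Lemma 2.3. ∎

We now show that all $\ell$ square roots can occur. The chain of squares is modelled on Sturm's example [7]. The task is to realize it with fixed $F$ and fixed $K$, using one input per link.

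**Theorem 3.2** *For all $1\le\ell\le m$ and every horizon, there are a controllable system with $n=m+7\ell$ and a cost with $\operatorname{rank}(FB)=m-\ell$ such that Problem (1b) is well-posed and $\mu(\varepsilon)\ge c\,\varepsilon^{2^{-\ell}}$ for small $\varepsilon$.*

*Proof* Suppose first that $m=\ell$. The state is $x=(w,z)$, where $w=(y,\alpha,\beta,\gamma)\in(\mathbb R^\ell)^4$ and $z\in\mathbb R^{4\ell}$. Let $S$ be the shift $Se_j=e_{j-1}$, with $e_0=0$. Choose an invertible $\Gamma$ with
$$|\Gamma w|^2=6|y|^2-4y^T(\alpha+\beta+\gamma)+4|\alpha|^2+2\alpha^T\beta+7|\beta|^2+13|\gamma|^2-|\gamma-S\alpha|^2.\tag{3}$$
This is possible because the right side is at least
$$6|y|^2-4y^T(\alpha+\beta+\gamma)+|\alpha|^2+6|\beta|^2+11|\gamma|^2,$$
which is positive definite since $6>4(1+\frac16+\frac1{11})$. The dynamics are
$$\dot y=u,\quad\dot\alpha=y-\alpha,\quad\dot\beta=y-2\beta,\quad\dot\gamma=y-3\gamma,\quad\dot z=D(2\Gamma w-z),\tag{4}$$
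with $D=\operatorname{diag}(d_i)$. The $w$-subsystem is controllable, so the transfer function from $u$ to $(\Gamma w)_i$ is not identically zero. Choose distinct $d_i>3$ such that it is nonzero at $-d_i$. Then (4) is controllable by the PBH test.

Define
$$x^TFx=2(|\alpha|^2+|\beta|^2+|\gamma|^2)+\tfrac12z^TD^{-1}z,$$
$$x^TE_{R'}x=7y^TR'y+2\alpha^TR'\beta+\gamma^TR'\gamma,\qquad Q_{R'}=E_{R'}-A^TF-FA.$$
For $R'=I+Z$, substituting (3) and (4) gives
$$x^TQ_{R'}x=|z-\Gamma w|^2+|y|^2+|\beta|^2+|\gamma-S\alpha|^2+7y^TZy+2\alpha^TZ\beta+\gamma^TZ\gamma.\tag{5}$$
The true cost is $(Q_I,I,F)$. We have $FB=0$ and $K_f=0$. The $w$-subsystem consists of $\ell$ identical single-input systems, so $E_{R'}A^jB=E_IA^jBR'$. By Lemma 2.2, $(Q_{R'},R',F)$ generates $K$ for every $R'\succ0$. By (2), $Q_{R'}$ is the only state weight that does so.

Next we show well-posedness. Suppose (5) is nonnegative. Evaluate it at $y=0$, $\alpha=e_j$, $\beta=-Ze_j$, $\gamma=e_{j-1}$ and $z=\Gamma w$. This gives
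$$|Ze_j|^2\le e_{j-1}^TZe_{j-1},$$
so $Z=0$ by induction on $j$.

For the lower bound, take $Z=\operatorname{diag}(\delta_j)$ with $\delta_j=\frac12\eta^{2^{-j}}$ and $0<\eta\le1$. Then
$$\beta_j^2+2\delta_j\alpha_j\beta_j\ge-\delta_j^2\alpha_j^2,$$
$$(\gamma_j-\alpha_{j+1})^2+\delta_j\gamma_j^2\ge\tfrac12\delta_j\alpha_{j+1}^2=\delta_{j+1}^2\alpha_{j+1}^2\qquad(j<\ell).$$
Summing shows that (5) is at least $-\eta\alpha_1^2/4$. Thus $(Q_{R'}+\eta I,R',F)$ is a cost. It tends to $\theta$ as $\eta\to0$ and is within $c\eta$ of a triple generating $K$. Its feedback matrix is therefore within $c\eta$ of $K$, while $\|R'-I\|=\frac12\eta^{2^{-\ell}}$.

If $m>\ell$, append $m-\ell$ decoupled systems $\dot x_i=u_i$ with unit weights. The equation $\Delta R\,K_f=0$ fixes the new rows and columns of $R$, and the argument is unchanged. ∎

Uncontrollable systems are allowed in [5]. For them, no stability estimate holds in general.

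**Proposition 3.3** *There are an uncontrollable single-input system and a cost for which Problem (1b) is well-posed, but $\mu(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*Proof* Take $m=\ell=1$ above. Replace the equation for $\beta$ by $\dot\beta=-2\beta$, and delete $-4y\beta$ from (3), which stays positive definite. Multiply $\Gamma$ on the left by an orthogonal matrix so that its $y$-column has no zero entry, and choose $D$ as before. Then (5) still holds, and the controllable subspace is $\{\beta=0\}$.

By (1), the state weights that generate $K$ together with $F$ and $R'=1+\delta$ are
$$|z-\Gamma w|^2+(1+7\delta)y^2+(1+\delta)\gamma^2+2\delta\alpha\beta+\kappa\beta^2,\qquad\kappa\in\mathbb R.$$
Such a form is nonnegative only if $\delta=0$, so the problem is well-posed.

Now fix any $\delta>0$, add $\eta\alpha^2$, and take $\kappa=\delta^2/\eta$. This gives a cost. Its feedback matrix does not depend on $\kappa$, because the input does not affect $\beta$. It therefore tends to $K$ as $\eta\to0$. ∎

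## 4 Reconstruction of $R$ with $Q$ and $F$ Unknown

In this section we study Problem (1c), starting with the lower bound. The construction embeds the diagonal scaling problem of robust control [9] into IOC.

We use the Kalman–Yakubovich–Popov lemma [10] in the following form. Let $(G,L)$ be controllable and $G$ Hurwitz. Write $T(s)=H(sI-G)^{-1}L+T_\infty$ and $w=H\xi+T_\infty v$. Then $T(i\omega)^*R'T(i\omega)\preceq(1+\eta)R'$ for all real $\omega$ if and only if some symmetric $\Xi$ satisfies
$$(1+\eta)v^TR'v-w^TR'w-2\xi^T\Xi(G\xi+Lv)\ge0\quad\text{for all }\xi,v.\tag{6}$$
When $R'\succ0$, setting $v=0$ shows that $\Xi\succeq0$.

**Theorem 4.1** *Let $m\ge2$, $n\ge5m$ and $k=\lfloor(n-m)/(2m)\rfloor$. For every horizon, there are a controllable system with $n$ states and $m$ inputs and a cost such that Problem (1c) is well-posed and $\mu(\varepsilon)\ge c\,\varepsilon^{k^{-(m-1)}}$ for small $\varepsilon$.*

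*Proof* **Step 1: a scaling problem.** Note that $k\ge2$. Put
$$h(\tau)=1+\tau^{2k-2}+\tau^{2k},\qquad\Sigma(\omega)=h(\omega)+\omega^{4k}h(1/\omega).$$
Let $p$ be the real monic Hurwitz polynomial of degree $2k$ with $|p(i\omega)|^2=\Sigma(\omega)$. With the conventions $e_0=e_1$ and $e_{m+1}=0$, define an $m\times m$ matrix $T(s)$ by
$$p(s)T(s)e_j=\begin{cases}e_{j-1}+s^{k-1}e_{j+1},&\lfloor j/2\rfloor\text{ even},\\ s^{2k}e_{j-1}+s^{k+1}e_{j+1},&\lfloor j/2\rfloor\text{ odd}.\end{cases}$$
Columns of the same type have disjoint supports, and $T_\infty$ is strictly upper triangular.

For $R'=\operatorname{diag}(r_j)\succ0$, with $r_0=r_1$ and $r_{m+1}=0$, set
$$\kappa(R')=\sup_\omega\|R'^{1/2}T(i\omega)R'^{-1/2}\|^2,\qquad f_j(\tau)=\frac{r_{j-1}+r_{j+1}\tau^{2k-2}}{r_j}.$$
Column $j$ of the scaled matrix has squared norm $f_j(\omega)/\Sigma(\omega)$ if it is of the first type. If it is of the second type, its squared norm is $\omega^{4k}f_j(1/\omega)/\Sigma(\omega)=f_j(1/\omega)/\Sigma(1/\omega)$.

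Columns of one type are orthogonal. The squared matrix norm is therefore at most the sum, over the two types, of the largest squared column norm. Consequently
$$\max_j\sup_\tau\frac{f_j(\tau)}{\Sigma(\tau)}\le\kappa(R')\le\max_j\sup_\tau\frac{f_j(\tau)}{h(\tau)}.\tag{7}$$
In particular, $\kappa(I)\le1$.

Conversely, suppose $\kappa(R')\le1$. Then $f_j(\tau)\le1+\tau^{2k-2}+O(\tau^{2k})$ as $\tau\to0$. So $r_{j-1}\le r_j$ for $j\le m$, and equality forces $r_{j+1}\le r_j$. Starting from $r_0=r_1$, we obtain $r_1=\dots=r_m$.

Now let $r_1=1$ and $r_{j+1}=(1+\rho_j)r_j$, where $\rho_{m-1}=\delta>0$ is small and $\rho_{j-1}=2\rho_j^k$ for $2\le j<m$. Since $\rho\tau^{2k-2}\le\tau^{2k}+\rho^k$, we have
$$f_j\le h+\rho_j^k-\frac{\rho_{j-1}}{1+\rho_{j-1}}\le h\qquad(2\le j<m).$$
Also $f_m\le h$ and $f_1\le h+\rho_1^k$. By (7),
$$\kappa(R')\le1+\eta,\qquad\eta=\rho_1^k=c\,\delta^{k^{m-1}}.\tag{8}$$

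**Step 2: the regulator.** The block companion realization of $T$ is controllable and stable, with $2km$ states. Append unobserved stable modes, preserving controllability, to obtain a realization $(G,L,H,T_\infty)$ with $\xi\in\mathbb R^{n-m}$.

The state of the plant is $x=(\xi,y)$ with $y\in\mathbb R^m$. Define $v$ and $w$ as linear functions of $x$ by $w=H\xi+T_\infty v$ and $v=y+w$. Since $I-T_\infty$ is invertible, $(\xi,v)$ is another coordinate system. Let
$$\dot\xi=G\xi+Lv,\qquad D\dot y=u-w,\qquad D=\operatorname{diag}(1,\dots,m).$$
This system arises from $(G,L)$ by feedback, coordinate changes and the addition of input integrators. Hence it is controllable.

Let $Kx=-y$. The equation $B^TF'=-R'K$ says that $F'=\operatorname{diag}(\Xi,DR')$ for some $\Xi$. Symmetry of $DR'$ forces $R'$ to be diagonal. The equation $E(\theta')=0$ then says
$$x^TQ'x=v^TR'v-w^TR'w-2\xi^T\Xi(G\xi+Lv).$$
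Call this triple $\theta(R',\Xi)$. It generates the constant feedback matrix $K$, with $P\equiv F'$.

Since $\kappa(I)\le1$, (6) provides a cost of the form $\theta(I,\Xi)$. Take it as the true cost. Then all $H_j$ vanish, so by Lemma 2.2 and controllability every cost generating $K$ has the form $\theta(R',\Xi)$. By (6), such a cost has $\kappa(R')\le1$, so $R'$ is scalar. Thus Problem (1c) is well-posed.

**Step 3: the perturbation.** For $R'$ as in (8), choose $\Xi$ by (6) and add $\eta\,v^TR'v$ to the state weight of $\theta(R',\Xi)$. The result is a cost.

Its feedback matrix does not depend on $\Xi$, which only adds the constant $\operatorname{diag}(\Xi,0)$ to $P$. Lipschitz continuity near $\theta(I,0)$ therefore puts that feedback matrix within $c\eta$ of $K$. After rescaling the cost so that $\operatorname{tr}R'=m$, we still have $r_m/r_{m-1}=1+\delta$. Hence $\|R'-I\|\ge c\delta$, and (8) completes the proof. ∎

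The next theorem shows that this example has the right power of $n$, up to a factor of two.

**Theorem 4.2** *Let $(A,B)$ be controllable, $m\ge2$, and let Problem (1c) be well-posed. Then $\mu(\varepsilon)\le c\,\varepsilon^{(8m^3n)^{-(2m-2)}}$ for small $\varepsilon$.*

The proof needs two lemmas about an arbitrary controllable system $(A,B)$ with $d$ states. Consider trajectories on $(-\infty,0]$ that start from rest, driven by piecewise continuous inputs of bounded support. For symmetric $Q,F$, define the quadratic form
$$J_{Q,F}=\int_{-\infty}^0x^TQx\,dt+x(0)^TFx(0).$$
We identify a pair $(Q,F)$ with $\operatorname{diag}(Q,F)$. Let $\mathcal G$ be the space of pairs $g(X)=(A^TX+XA,-X)$ with $X\in\mathbb S^d$ and $XB=0$. These pairs have $J=0$. The first lemma is the required-supply argument of Willems [11].

**Lemma 4.3** *$J_{Q,F}\ge0$ if and only if $(Q,F)+g\succeq0$ for some $g\in\mathcal G$.*

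*Proof* Sufficiency is clear. If $J_{Q,F}\ge0$, its infimum subject to $x(0)=x_0$ is the square of a quotient seminorm. It is therefore a nonnegative quadratic form, which we write as $x_0^T(F-X)x_0$. Thus $-x_0^TXx_0$ is the infimum of the integral term. Concatenating trajectories gives $x^TQx+2x^TX(Ax+Bu)\ge0$ for all $x,u$. Hence $XB=0$ and $(Q,F)+g(X)\succeq0$. ∎

**Lemma 4.4** *Let $\mathcal L$ be a linear space of forms $J_{Q,F}$ that is not spanned by its nonnegative elements. Then there is a nonzero linear functional $\lambda$ on $\mathcal L$ such that $|\lambda(J)|\le c\,\eta^{1/(8d)}$ for all $\eta>0$ and all bounded $J\in\mathcal L$ with $J\ge-\eta J_{I,I}$.*

*Proof* See Appendix A. ∎

Each use of Lemma 4.4 removes one of the $m(m+1)/2-1$ unknown parameters of $R$. We show that it only has to be used once for each member of a chain of matrix algebras, and such a chain has at most $2m-2$ steps.

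*Proof of Theorem 4.2* Change input coordinates so that $R=I$. The prior then confines $\Delta R$ to a linear hyperplane $\mathcal H$ with $I\notin\mathcal H$. The matrix $B$ is injective, because $Bu=0$ implies that $(Q,I+uu^T,F)$ generates $K$. Write $E=E(\theta)$.

**Step 1: the linear constraints define an algebra.** Let $\mathcal C$ be the algebra of real matrices commuting with $K_fB$ and with all
$$M_{ij}=B^T(A_f^T)^iEA_f^jB.$$
Its role resembles that of the product structure in [3]. A subscript $s$ will denote the symmetric elements of an algebra.

A symmetric $S$ is the $R$-component of a triple in $\mathcal N$ exactly when the equations
$$F'B=-K_f^TS,\qquad E'A_f^jB=EA_f^jBS\quad(j\ge0)\tag{9}$$
have symmetric solutions $F',E'$. We claim that this is equivalent to $S\in\mathcal C_s$.

Recall that $XU=Y$ has a symmetric solution if and only if $U^TY$ is symmetric and $\ker U\subseteq\ker Y$. Since $B$ is injective and $K_fB$ is symmetric, the first equation of (9) is solvable exactly when $S$ commutes with $K_fB$. For the second, Cayley–Hamilton lets us take $U=[B,\dots,A_f^{n-1}B]$ and $Y=EU(I\otimes S)$. Symmetry of $U^TY$ means that $S$ commutes with the $M_{ij}$. In that case $U^TY=(I\otimes S)U^TEU$, and the kernel condition follows because $U^T$ is injective.

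**Step 2: the semidefinite constraints.** For an input $v$, let $x_v$ solve $\dot x=A_fx+Bv$ from rest, and put $u_v=v+K_fx_v$. For $S\in\mathcal C_s$, define a finite-horizon version of Kalman's return-difference form [1]:
$$q_S(v,v')=\int_{-\infty}^0\big(x_v^TEx_{Sv'}+v^TSv'-u_v^TSu_{v'}\big)\,dt.\tag{10}$$
If $(Q',S,F')\in\mathcal N$, then (9) gives $Ex_{Sv}=E'x_v$. Differentiating $x_v^TF'x_v$ therefore yields
$$q_S(v,v)=\int_{-\infty}^0x_v^TQ'x_v\,dt+x_v(0)^TF'x_v(0).\tag{11}$$

Let $\chi$ be the characteristic polynomial of $A_f$. Solve $\chi(d/dt)\zeta=v$ from rest, and put $\xi_v=(\zeta,\dots,\zeta^{(n-1)})$. This is the state of a controllable system with $d=mn$ states, and $x_v$ is a fixed linear function of $\xi_v$. So (11) is a form $J$ for this larger system. Put
$$[v]^2=\int_{-\infty}^0|\xi_v|^2dt+|\xi_v(0)|^2.$$
The larger system is used because $[Tv]\le\|T\|\,[v]$ for every constant matrix $T$.

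Call $S\in\mathcal C_s$ *$\eta$-feasible* if $q_S(v,v)\ge-\eta[v]^2$ for all $v$. By Lemma 4.3, this is a semialgebraic condition on $(S,\eta)$. By (11), $I$ is $0$-feasible.

Every $0$-feasible $S$ is scalar. Indeed, Lemma 4.3 for $(A_f,B)$ provides $(Q',S,F')\in\mathcal N$ with $Q',F'\succeq0$, since adding an element of $\mathcal G$ preserves (1). Adding a large multiple of $\theta$ gives a cost generating $K$, and well-posedness applies.

**Step 3: an estimate for products.** Let $\mathcal A\subseteq\mathcal C$ be an algebra generated by $I$ and some symmetric matrices, not all scalar. In the space $\{q_S:S\in\mathcal A_s\}$, the nonnegative forms are multiples of $q_I$. For nonscalar $S$, the form $q_S$ is not such a multiple, since otherwise some $S-tI$ would be $0$-feasible. Lemma 4.4 thus gives a nonzero functional $\lambda$ on $\mathcal A_s$ such that, with $p=8mn$,
$$|\lambda(S)|\le c\eta^{1/p}\quad\text{for bounded }\eta\text{-feasible }S\in\mathcal A_s.\tag{12}$$
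In particular, $\lambda(I)=0$.

We claim that if $R_i=I+\Delta_i\in\mathcal A_s$ are $\eta$-feasible and $\|\Delta_i\|\le\frac12$, then
$$|\lambda(\Delta_1\cdots\Delta_r+\Delta_r\cdots\Delta_1)|\le c\eta^{1/p}\qquad(1\le r\le m^2).\tag{13}$$
The case $r=1$ follows from (12). For $r\ge2$ we use the variational property of Schur complements [12]. Given $Y_1,\dots,Y_r\in\mathbb S^r$, form the block matrix
$$\mathbf R=I+\sum_{i=1}^rY_i\otimes\Delta_i.$$
Let $S(Y)$ be its Schur complement onto the first $m\times m$ block. Let $\Omega$ be the open set where all $Y_i\succ0$ and $Y_0:=I-\sum_{i\ge1}Y_i\succ0$. On $\Omega$, with $R_0=I$,
$$\mathbf R=\sum_{i=0}^rY_i\otimes R_i,\qquad\tfrac12I\preceq\mathbf R\preceq\tfrac32I.$$

Define $T_1=I,T_2,\dots,T_r$ by $\sum_b\mathbf R_{ab}T_b=0$ for $a\ge2$. Then $\sum_b\mathbf R_{1b}T_b=S(Y)$. These matrices are bounded. They lie in $\mathcal A$, because the inverse of the lower block of $\mathbf R$ is a polynomial in that block.

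Put $v_a=T_av$. The first two terms of (10) give the same total in $q_{S(Y)}(v,v)$ and in $\sum_{a,b}q_{\mathbf R_{ab}}(v_a,v_b)$. For the third term,
$$\sum_{a,b}u_{v_a}^T\mathbf R_{ab}u_{v_b}\ge u_v^TS(Y)u_v.$$
Writing each $Y_i$ as a sum of positive semidefinite rank-one matrices, we obtain
$$q_{S(Y)}(v,v)\ge\sum_{i=0}^r\sum_{a,b}(Y_i)_{ab}\,q_{R_i}(v_a,v_b)\ge-c\eta[v]^2.$$
By (12), $|\lambda(S(Y))|\le c\eta^{1/p}$ on $\Omega$.

Now $\lambda(S(Y))=f_1(Y)/f_2(Y)$, where $f_2$ is the determinant of the lower block and both polynomials have degree at most $rm$. The coefficients of $f_2$ are bounded, and $f_2(0)=1$. By equivalence of norms, the coefficients of $f_1$ are $O(\eta^{1/p})$. So are the Taylor coefficients of $f_1/f_2$ of order $r$ at $0$.

Substitute $Y_i=t_i(e_ie_{i+1}^T+e_{i+1}e_i^T)$, with $e_{r+1}=e_1$. In the Neumann series of $S(Y)$, the monomial $t_1\cdots t_r$ comes from the two ways around this cycle. Its coefficient is $(-1)^{r-1}(\Delta_1\cdots\Delta_r+\Delta_r\cdots\Delta_1)$. This proves (13).

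**Step 4: a chain of algebras.** Define
$$\nu(\eta)=\max\{\|\Delta\|:\ \Delta\in\mathcal C_s\cap\mathcal H,\ \|\Delta\|\le2,\ I+\Delta\text{ is }\eta\text{-feasible}\}.$$
By compactness and Step 2, $\nu(\eta)\to0$ as $\eta\to0$. Lemma 2.3 and (11) give $\mu(\varepsilon)\le\nu(c\varepsilon)+c\varepsilon$ for small $\varepsilon$. We may assume $\nu(\eta)>0$ for all $\eta>0$.

Semialgebraic families of nonempty sets admit semialgebraic selections, and bounded semialgebraic curves have convergent Puiseux expansions [13]. Hence, for some integer $a\ge1$, the maximum $\nu(\tau^a)$ is attained for small $\tau>0$ at a convergent series
$$\Delta(\tau)=\sum_{j\ge1}\tau^jD_j,\qquad D_j\in\mathcal C_s\cap\mathcal H.$$
Let $\mathcal A^{(j)}$ be the algebra generated by $I,D_1,\dots,D_j$. Let $j_1<\dots<j_L$ be the indices at which it grows, and put $j_{L+1}=\infty$. Since $I\notin\mathcal H$, the first nonzero coefficient is $D_{j_1}$. Thus $\nu(\eta)\le c\eta^{j_1/a}$.

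We have $L\le2m-2$. Each complexified algebra is a $*$-algebra, hence a direct sum of full matrix algebras of some sizes $m_i$. The number $\sum_i(2m_i-1)$ lies between $1$ and $2m-1$, and it increases under every proper unital inclusion. To see this, suppose a summand of size $M$ receives $t$ summands of the smaller algebra, counted with multiplicity. Then $2M-1$ exceeds their total contribution by $t-1$. Every summand of the smaller algebra is used at least once, so equality would force the two algebras to coincide.

It remains to prove
$$\min\{a,j_{i+1}\}\le pm^2j_i\qquad(1\le i\le L).\tag{14}$$
Suppose that $b=\min\{a,j_{i+1}\}>pm^2j_i$. The truncation $\widetilde\Delta(\tau)=\sum_{j<b}\tau^jD_j$ lies in $\mathcal A=\mathcal A^{(j_i)}$. Moreover $I+\widetilde\Delta(\tau)$ is $c\tau^b$-feasible, since $|q_S(v,v)|\le c\|S\|[v]^2$ by (11).

Apply (13) to $\widetilde\Delta(\tau_1),\dots,\widetilde\Delta(\tau_r)$. The resulting polynomial in $\tau_1,\dots,\tau_r$ is $O(\max_h\tau_h^{b/p})$ for small positive arguments. Its coefficients of degree less than $b/p$ must therefore vanish. Hence $\lambda(w+w^T)=0$ for every product $w$ of at most $m^2$ of the matrices $D_1,\dots,D_{j_i}$. These products and $I$ span $\mathcal A$, because $\dim\mathcal A\le m^2$. So $\lambda=0$, a contradiction.

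By (14), $\min\{a,j_{i+1}\}\le pm^2\min\{a,j_i\}$. Iterating gives $a\le(8m^3n)^{2m-2}j_1$, which completes the proof. ∎

**Remark 4.5** Let $\gamma(n,m)$ be the supremum of the exponents $\gamma$ for which $\mu(\varepsilon)=O(\varepsilon^\gamma)$ in every controllable, well-posed instance of Problem (1c). For $m\ge2$ and $n\ge5m$, Theorems 4.1 and 4.2 give
$$(m-1)\log\Big\lfloor\frac{n-m}{2m}\Big\rfloor\le\log\frac1{\gamma(n,m)}\le(2m-2)\log(8m^3n).$$
Both sides have order $m\log n$ when $n\ge5m^2$.

The lower bounds of Theorems 3.2 and 4.1 persist if any fixed number of derivatives of $K$ is also known within $\varepsilon$. This is because $\theta\mapsto K_\theta$ is locally Lipschitz in every $C^j$ norm.

## 5 Conclusions and Future Work

For controllable systems with $F$ given, the condition $\operatorname{rank}(FB)=m$ of [5] can be replaced by uniqueness alone. The worst-case price is exactly one square root for each missing unit of rank. Without controllability, continuity can fail. With only the scale of $R$ given, the worst-case exponent for controllable, well-posed instances is $n^{-\Theta(m)}$ when $m\ge2$ and $n\ge5m^2$.

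The constants in these estimates depend on the instance. For Problem (1c), we have not determined the exact power of $n$ between $m-1$ and $2m-2$.

## Appendix A Proof of Lemma 4.4

The link between invariant zeros and facial reduction appears in Waki and Sebe [14]. The low-cost trajectories below follow the idea of cheap control [15]. We do not optimize the exponent, and we may assume $\eta\le1$.

By controllability, a positive semidefinite pair with $J=0$ is zero. Together with Lemma 4.3, this shows that $\mathcal G$ is exactly the kernel of $(Q,F)\mapsto J_{Q,F}$. It also shows that $\{g\in\mathcal G:g\succeq-cI\}$ is bounded.

Call a face $\mathcal F$ of the cone of positive semidefinite pairs *saturated* if every positive semidefinite element of $\mathcal F+\mathcal G$ lies in $\mathcal F$.

**Lemma A.1** *Let $\pi^\circ=(Q,F)$ lie in the relative interior of a saturated face $\mathcal F$. If $g(X)\in\mathcal G$ and $\pi^\circ+g(X)\succeq-\eta I$, then $g(X)$ is within $c\eta^{1/(4d)}$ of $\operatorname{span}\mathcal F$.*

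*Proof* Let the columns of $V$ and $U$ be bases of $\ker B^T$ and $\ker Q$. Write $X=VZV^T$ and $L(s)=V^T(sI-A)U$. The pencil $L$ has at most $d-1$ rows, and there is nothing to prove if it has none.

**Step 1: the form of the pencil.** Let $\zeta^TL(s)=0$ and $w=V\zeta$. Suppose that either $\operatorname{Re}s<0$, or $\operatorname{Re}s>0$ and $w\perp\ker F$. We claim that
$$\zeta^TV^TU=0,\qquad w\perp\ker F.\tag{15}$$
Indeed, $A^Tw=sw+Qh$ for some $h$. For small real $\tau$ with the sign of $\operatorname{Re}s$,
$$Q+\tau(A^Tww^*+ww^*A)=(I+\tau wh^*)Q(I+\tau hw^*)+\kappa ww^*,$$
where $\kappa=2\tau\operatorname{Re}s-\tau^2h^*Qh>0$. Also $F-\tau ww^*\succeq0$. Thus $\pi^\circ+g(\tau\operatorname{Re}ww^*)$ is positive semidefinite, so it lies in $\mathcal F$. Evaluating it on $\ker Q$ and $\ker F$ gives (15).

By (15), the Kronecker form of $L$ has no eigenvalues with negative real part, and its only left singular blocks are zero rows. After a real change of the two bases,
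$$L(s)=\begin{bmatrix}L_0(s)&0\\0&sI-A_+\\0&0\end{bmatrix},\qquad L_0(s)=\operatorname{diag}\big([\,sI-A_1,\ -B_1],\ sI-A_0,\ sN-I\big).$$
Here $(A_1,B_1)$ is controllable and $N$ is nilpotent. The eigenvalues $i\omega_j$ of $A_0$ are imaginary, and those of $A_+$ have positive real part.

Write $z=(z_0,z_+,z_-)$ according to the block rows, and put $\mathcal Z=\{z_-=0\}$. Let $\mathcal Y$ be the space of $z_+$-components of $V^T\ker F$. By (15), $V^T\ker F\subseteq\mathcal Z$, and no left eigenvector of $A_+$ annihilates $\mathcal Y$.

**Step 2: low-cost trajectories.** Whenever $V^T(\dot x-Ax)=0$, we have
$$\tfrac{d}{dt}\,x^TXx\ge-x^T(Q+\eta I)x.\tag{16}$$
Put $\delta=\eta^{1/(2d)}$. Take either $\sigma=1$ and $z\in\mathcal Z$, or $\sigma=-1$ and $z=(z_0,0,0)$. We construct two real rational solutions $a,b$ of $V^T(sI-A)\hat x(s)=z$, both linear in $z$.

- Invert $L$ blockwise, placing the poles of $(A_1,B_1)$ in the half-plane $\sigma\operatorname{Re}s>0$, and multiply by $U$. This gives $a$ with $Qa=0$. Its poles lie in that half-plane, apart from poles of order at most $d-1$ at the points $i\omega_j$. At infinity, $a=O(|s|^{d-2})$.
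- Let $b=(sI-A-BC)^{-1}x_0$, where $V^Tx_0=z$ and $C$ places all poles in the same half-plane.

Set $\hat x=\phi a+(1-\phi)b$, where
$$\phi(s)=\Big(\frac1{1-\sigma\delta s}\prod_j\frac{s-i\omega_j}{s-i\omega_j-\sigma\delta}\Big)^{d-1}.$$
This is a real, strictly proper solution with all poles in $\sigma\operatorname{Re}s>0$. At $s=i\omega$, each factor of $\phi$ has modulus at most one. Therefore
$$|\phi a|^2\le\frac{c\,\delta^{2-2d}|z|^2}{1+\omega^2},\qquad|(1-\phi)b|^2\le c|z|^2\Big(\frac{\delta^2}{1+\delta^2\omega^2}+\sum_j\frac{\delta^2}{\delta^2+(\omega-\omega_j)^2}\Big).$$
Since $Qa=0$, it follows that $\int\hat x^*(Q+\eta I)\hat x\,d\omega\le c\delta|z|^2$.

The function $x(t)=\sum\operatorname{Res}e^{st}\hat x(s)$ satisfies $V^T(\dot x-Ax)=0$ and $V^Tx(0)=z$. It decays as $\sigma t\to-\infty$. Integrating (16) over that half-line and using Parseval's identity gives
$$z^TZz\ge-c\delta|z|^2\quad(z\in\mathcal Z),\qquad z^TZz\le c\delta|z|^2\quad(z=(z_0,0,0)).\tag{17}$$

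**Step 3: the remaining directions.** By the first inequality in (17), $Z+c\delta I$ is positive semidefinite on $\mathcal Z$. So the vectors $z\in\mathcal Z$ with $z^TZz=O(\delta)$, uniformly in $X$ and $\eta$, form a subspace.

This subspace contains every $(z_0,0,0)$. It contains $V^T\ker F$, because $X\preceq F+\eta I$. Hence it contains $(0,y,0)$ for $y\in\mathcal Y$. Applying (16) to $x(t)=U(0,e^{A_+t}y)\in\ker Q$ shows that it contains $(0,e^{A_+t}y,0)$ for every $t\le0$. By Step 1 and the PBH test, the subspace is all of $\mathcal Z$.

The spaces $V^T\ker Q$, $V^TA\ker Q$ and $V^T\ker F$ lie in $\mathcal Z$. So the compression of $g(X)$ to $\ker\pi^\circ$ is $O(\delta)$. Now apply (E2) to the bounded matrix $\pi^\circ+g(X)+\eta I\succeq0$. It shows that $g(X)$ is within $c\sqrt\delta$ of $\operatorname{span}\mathcal F$. ∎

*Proof of Lemma 4.4* Let $\mathcal M\supseteq\mathcal G$ be the space of pairs representing elements of $\mathcal L$. Choose a minimal saturated face $\mathcal F$ with $\mathcal M\subseteq\operatorname{span}\mathcal F+\mathcal G$. One exists because the whole cone qualifies. Put $\mathcal M_0=\mathcal M\cap\operatorname{span}\mathcal F$, so that $\mathcal M=\mathcal M_0+\mathcal G$.

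The space $\mathcal M_0$ misses the relative interior of $\mathcal F$, since otherwise $\mathcal L$ would be spanned by nonnegative forms. By separation, some nonzero $W\in\mathcal F$ is orthogonal to $\mathcal M_0$.

The smaller face $\mathcal F'=\mathcal F\cap W^\perp$ is saturated. Indeed, let $\pi\in\mathcal F'$, $g\in\mathcal G$ and $\pi+g\succeq0$. Then $\pi+g\in\mathcal F$, so $g\in\mathcal M_0$ and $\pi+g\perp W$. By minimality of $\mathcal F$, some linear functional $\lambda$ vanishes on $\operatorname{span}\mathcal F'+\mathcal G$ but not on $\mathcal M$. It defines a nonzero functional on $\mathcal L$.

Let $J\in\mathcal L$ be bounded with $J\ge-\eta J_{I,I}$. Represent it by a bounded $\pi\in\mathcal M_0$. Fix $\pi^\circ$ in the relative interior of $\mathcal F$ with $\pi^\circ\succeq\pi$ for all such $\pi$. By Lemma 4.3, $\pi+g\succeq-\eta I$ for some $g\in\mathcal G$, and hence $\pi^\circ+g\succeq-\eta I$.

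Put $\rho=\eta^{1/(4d)}$. By Lemma A.1 and (E1), $g$ is within $c\rho$ of some $g'\in\mathcal G\cap\operatorname{span}\mathcal F$. Then $\pi+g'+c\rho\pi^\circ$ is a bounded element of $\mathcal F$ whose inner product with $W$ is $O(\rho)$. By (E2), it is within $c\sqrt\rho$ of $\operatorname{span}\mathcal F'$. Therefore $|\lambda(J)|\le c\sqrt\rho=c\,\eta^{1/(8d)}$. ∎
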